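# Minimax Sample Size for Gaussian Graphical Model Selection with Strong Edges and a Noisy Prior Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prior networks from biological databases are often used to compensate for small samples, although many of their edges are wrong. We determine how many observations are needed to select a Gaussian graphical model when such a prior is available. The true graph has $p$ vertices and degree at most $d\le\sqrt p$, its nonzero partial correlations are at least a fixed $\kappa\le 1/2$ in absolute value, and $p$ is large. No decomposability or eigenvalue condition is imposed. Suppose the errors of the prior follow the Boltzmann distribution underlying the structural Bayesian information criterion (SBIC), at a known temperature $T\ge1/2$, so that each pair is wrong with probability $r=1/(1+p^{1/(2T)})$. Up to factors depending only on $\kappa$, the minimax sample size for exact recovery is

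$$d+\frac{m\log p}{\log(m+1)},\qquad m=\min\Big\{d,\ \frac{2T}{1-2r}\Big\}.$$

At any fixed temperature this is of order $d+\log p$, whereas order $d\log p/\log(d+1)$ is necessary without a prior. Matching bounds are also obtained for two other error models. SBIC itself, minimized over all graphs of degree at most $d$, needs at least order $d^2\log p/\log(d+1)$ observations for every deterministic tuning.

## 1. Introduction

Omics studies usually measure many variables on few subjects, and prior knowledge is a common remedy. For association networks this knowledge often takes the form of a graph built from pathway databases. Zhou et al [14] proposed to model the errors of such a graph by a Boltzmann distribution, whose temperature $T$ determines the error rate. This leads to the structural Bayesian information criterion (SBIC), which generalizes the extended BIC of Foygel and Drton [8]. Their simulations consider priors in which up to 70% of the edges are wrong. A natural question is how many observations a prior of a given temperature can save.

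Without a prior, the sample size has been studied for models with $p$ vertices, degree at most $d$, and nonzero partial correlations at least $\kappa$ in absolute value. For fixed $\kappa$ and $d\le\sqrt p$, the lower bound of Wang et al [13] has order $d\log p/\log(d+1)$. Misra et al [11] proved that $O(d\log p/\kappa^2)$ observations suffice with no eigenvalue condition. Kelner et al [9] gave a faster search with the same guarantee, and polynomial-time algorithms for attractive and walk-summable models.

Several forms of side information have also been considered. Drton and Perlman [7] treat edges whose status is known with certainty, and Bu and Lederer [4] bring additional knowledge into neighborhood selection. Sihag and Tajer [12] give sample size bounds for two Ising models sharing a subgraph. Bhattacharyya et al [3] study Gaussian distribution learning with advice about the parameters. Arena et al [1] define effective sample sizes for Wishart and G-Wishart priors. To our knowledge, the minimax sample size for graph recovery with a noisy prior graph has not been determined.

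In this paper we find its order when $\kappa\le1/2$ is fixed, $d\le\sqrt p$, $p$ is large, and the error parameters are known. For $T\ge1/2$, the degree in the factor multiplying $\log p$ is replaced by $\min\{d,\tau\}$, where $\tau$ is of order $T$ as long as $T\le\log p$. For example, at $T=1$ the prior has about $\sqrt p$ false edges at every vertex, yet it reduces the sample size to order $d+\log p$. We also treat unequal error rates and adversarial errors. Finally, we show that minimizing SBIC over all graphs of degree at most $d$ cannot attain the optimal order when $d$ grows.

Three ideas are borrowed. Locating a dense subgraph by scanning vertex sets is standard in community detection; see Arias-Castro and Verzelen [2]. Our estimates of conditional variances and our final thresholding rule come from [11]. The hidden clique used in the lower bounds comes from [13].

Section 2 reviews SBIC and reinterprets its temperature. Section 3 describes the algorithm, Section 4 states the theorems, and Section 5 concludes. The proofs are given in Appendices A–C.

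## 2. Gaussian Graphical Model and SBIC

### 2.1. A brief review of SBIC

Let $X\sim N(0,\Sigma)$ have precision matrix $\Omega=(\omega_{ij})=\Sigma^{-1}$. Its graph $G=(V,E)$, with $V=\{1,\dots,p\}$, has an edge $ij$ when $\omega_{ij}\ne0$. The *strength* of this edge is $|\omega_{ij}|/\sqrt{\omega_{ii}\omega_{jj}}$, and $N_i$ denotes the set of neighbors of $i$. We observe $n$ independent copies of $X$, with empirical second moment matrix $S$, together with a prior graph $\tilde G=(V,\tilde E)$.

For a candidate edge set $E'$, let $l_n(E')$ be the supremum of the log-likelihood over precision matrices whose edges lie in $E'$. The criterion of [14] is

$$\mathrm{SBIC}_T(E')=-2l_n(E')+|E'|\log n+|E'\triangle\tilde E|\,\frac{\log p}{T}.\tag{1}$$

Its last term comes from the Boltzmann distribution

$$P(\bar E)\propto\exp\{-|\bar E|\log p/(2T)\}\tag{2}$$

for the difference graph $\bar E=E\triangle\tilde E$. Under (2), pairs belong to $\bar E$ independently with probability $r=1/(1+p^{1/(2T)})$.

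We regard $G$ as fixed and $\tilde G$ as a noisy observation of it. The last term of (1) is then, up to a constant, minus twice the log-likelihood of $\tilde G$.

### 2.2. The temperature as an effective degree

We consider three error models and attach a number $\tau\ge1$ to each.

**Model A (one temperature).** The difference graph is independent of the sample and has distribution (2), with $T\ge1/2$. Put
$$\tau=\frac{2T}{1-2r}.$$

**Model B (two error rates).** Independently of each other and of the sample, each non-edge enters the prior with probability $f$ and each edge is omitted with probability $g$. Here $f,g\ge1/p$ and $f+g\le1-\eta$ for a fixed $\eta>0$. Put
$$\tau=\frac{\log p}{\log(1/f)}+\sqrt{\frac{\log p}{\log(1/g)}}.$$

**Model C (adversarial errors).** The prior is an arbitrary graph with $|E\triangle\tilde E|\le q$, where $q\ge1$. Put $\tau=\sqrt q$.

Model B corresponds to the two-temperature version of SBIC in [14], and Model C to the bound on the difference graph in its consistency theorem. In Model A we write $f=g=r$. Since $1-2r=\tanh\{\log p/(4T)\}$, we have $2T\le\tau\le9T$ for $T\le\log p$.

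The following count motivates $\tau$. In Model A, the Kullback–Leibler divergence between the prior's reports on an edge and on a non-edge is

$$J=(1-2r)\log\frac{1-r}{r}=\frac{\log p}{\tau}.\tag{3}$$

Naming $k$ vertices takes about $k\log p$ nats. If these vertices form a star, the prior supplies only a fraction of about $1/\tau$ of this amount. If they form a clique, it supplies $\binom k2J$ nats, which is enough once $k$ exceeds a multiple of $\tau$. Positive definiteness rules out large induced stars with strong edges and forces every large neighborhood to be dense. Thus only groups of order $\tau$ vertices can hide from the prior.

## 3. Neighborhood Selection with a Prior Structure

As in [14], we first build a generous pool of candidates and then prune it. Our candidates are neighborhoods, and the prior enters through its density on vertex sets. The inputs are a degree bound $d$, a strength bound $\kappa$, and the parameters of the error model.

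### 3.1. Construction of the neighborhood pool

For $U\subseteq V$, let $E_U$ and $\tilde E_U$ be the true and prior edges inside $U$. In Models A and B, put

$$\Delta=1-f-g,\quad \gamma=\kappa^2\Delta/8,\quad \theta=f+2\gamma,\quad \psi(x)=\max\{\gamma^2,\gamma^3\log(1/x)\},$$

$$h=\left\lceil\max\left\{\frac2{\kappa^2},\ \frac{8\log p}{\psi(f)},\ \sqrt{\frac{24\log p}{\psi(g)}},\ \frac{8\log d}{\psi(g)}\right\}\right\rceil.\tag{4}$$

In Model C, put $\theta=\kappa^2/4$ and $h=\lceil5\sqrt q/\kappa^2\rceil$. In all cases let $H=\binom h2$ and $\mu=\min\{h,d\}$.

**Step 1 (Enrichment).** Let $\mathcal A$ consist of all $A\subseteq V$ with $|A|\le d$ such that

$$|\tilde E_U|\ge\theta H\quad\text{for every }U\subseteq A\text{ with }|U|=h.$$

In particular, every set of size at most $\min\{h-1,d\}$ is admitted. Set $\mathcal A_i=\{A\in\mathcal A:i\notin A\}$.

### 3.2. Pruning and selection

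For $i\notin A$, let $\beta^{i,A}$ minimize $\beta^\top S\beta$ among vectors supported on $A\cup\{i\}$ with $\beta_i=1$. Denote the minimum by $R(i,A)$. Define $\Lambda_*$ and $\varepsilon$ by

$$\Lambda_*=(8/\kappa^2)^4,\qquad \Lambda_*^{2\varepsilon}=1+\kappa^2/16.$$

Note that $0<\varepsilon<1/16$.

**Step 2 (Pruning).** Start with $\Lambda=2\mu$. While $\Lambda>\Lambda_*$, repeat the following.

1. Compute $v_i=\min_{A\in\mathcal A_i}R(i,A)$ for every $i$.
2. For every $i$, retain in $\mathcal A_i$ only the sets $A$ satisfying
$$(\beta_j^{i,A})^2\,v_j\ \ge\ \tfrac14\kappa^2\Lambda^{-2\varepsilon}R(i,A)\quad\text{for all }j\in A.\tag{5}$$
3. Replace $\Lambda$ by $\sqrt\Lambda$.

**Step 3 (Selection).** Let $\hat\beta^i=\beta^{i,A}$ for a set $A\in\mathcal A_i$ minimizing $R(i,A)$. Return the graph $\hat G$ with an edge $ij$ whenever $|\hat\beta^i_j\hat\beta^j_i|>\kappa^2/4$.

**Remark.** At first the variance estimates $v_i$ may be wrong by a small power of $\mu$. Even these crude estimates remove candidates that contain large independent sets of $G$. The smaller pool then gives better estimates. This iteration produces the denominator $\log(m+1)$ in the sample size.

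## 4. Minimax Sample Size

We use the following assumptions.

**Assumption 1.** The maximum degree of $G$ is at most $d$, where $1\le d\le\sqrt p$.

**Assumption 2.** Every edge has strength at least $\kappa$, where $\kappa\in(0,1/2]$ is fixed.

**Assumption 3.** The prior follows Model A, B or C, with known parameters.

Let $n^*$ be the least $n$ for which some function of the sample and $\tilde G$ equals $G$ with probability at least $3/4$, for every $\Omega$ satisfying Assumptions 1–2. In Model C this must hold for every allowed prior. Write

$$m=\min\{d,\tau\},\qquad \varphi(x)=\frac{x}{\log(1+x)}.$$

**Theorem 1.** Under Assumptions 1–3, there are $C$ and $p_0$, depending only on $\kappa$ and, in Model B, on $\eta$, such that the following holds. If $p\ge p_0$ and

$$n\ge C\{d+\varphi(m)\log p\},$$

then Steps 1–3 return $G$ with probability at least $1-1/p$.

**Theorem 2.** Under Assumptions 1–3, there is an absolute constant $c>0$ such that

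$$n^*\ge c\{d+\varphi(m)\log p\}$$

for all sufficiently large $p$. In Model B, the required size of $p$ depends on $\eta$.

The two theorems determine the order of $n^*$. Some special cases follow, with constants depending on the quantities held fixed.

| Prior | Order of $n^*$ |
|---|---|
| Model A, $T$ fixed | $d+\log p$ |
| Model A, $r<1/2$ fixed, $d\ge\log p$ | $d+(\log p)^2/\log\log p$ |
| Model B, $f=1/p$, $g=0.7$, $d\ge\sqrt{\log p}$ | $d+(\log p)^{3/2}/\log\log p$ |
| Model C, $q\le d^2$ | $d+\sqrt q\,\log p/\log(q+1)$ |

Now consider criteria of the form

$$-2l_n(E')+\lambda_0|E'\setminus\tilde E|+\lambda_1|E'\cap\tilde E|,\tag{6}$$

where $\lambda_0,\lambda_1$ are deterministic real numbers that may depend on $n,p,d,\kappa,T$. Up to additive constants, (6) includes BIC, extended BIC, and SBIC with any choice of one or two temperatures.

**Theorem 3.** Consider Model A with $p$ sufficiently large. Suppose that, for every $\Omega$ satisfying Assumptions 1–2, the true graph minimizes (6) among graphs of degree at most $d$ with probability at least $3/4$. Then

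$$n\ge c\,\frac{d^2\log p}{\log(d+1)}$$

for an absolute constant $c>0$.

**Remarks.** (i) If $\tau\ge d$, the lower bound of [13] remains in force despite the prior. If $\tau=o(d)$ and $d=p^{o(1)}$, then $n^*$ has smaller order than that bound, so the algorithm improves on every method that ignores the prior.

(ii) For $T=1$ and $d$ of order $\log p$, the optimal sample size has order $\log p$. A method without the prior needs at least order $(\log p)^2/\log\log p$. Criterion (6) needs at least order $(\log p)^3/\log\log p$.

(iii) With high probability $|\mathcal A|\le\mu p^\mu(2e\mu)^d$, by Lemma 3 and (9) below. The pool is closed under subsets, so it can be listed by adding one vertex at a time. The algorithm therefore takes $p^{O(\mu)}(2\mu)^{O(d)}$ arithmetic operations after $S$ is formed. In Model A this is polynomial in $p$ when $T$ and $\kappa$ are fixed and $d=O(\log p)$.

## 5. Conclusion

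For sparse Gaussian graphical models with edges of fixed minimum strength, we have found the order of the minimax sample size under three models for the errors of a prior graph. The Boltzmann temperature acts as an effective degree in the term involving $\log p$. Attaining this order requires more than a fixed charge for each edge, because a dense group of edges can carry little likelihood gain per edge.

The dependence on $\kappa$ has not been optimized, and the results do not give the sharp rate when $\kappa\to0$. The constants in the algorithm are large, and we make no claim about its performance at practical sample sizes. Unknown error rates and temperatures below $1/2$ are not treated.

## Appendix A. Proof of Theorem 1

The function $\varphi$ is increasing and at least one, and $\varphi(x)/x$ is decreasing. Hence $\varphi$ is subadditive and $\varphi(ax)\le a\varphi(x)$ for $a\ge1$.

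The output of the algorithm is unchanged when variables are rescaled. We may therefore assume $\omega_{jj}=1$ for all $j$. Let $\omega_i$ be the $i$th column of $\Omega$. Since $\Sigma\omega_i$ is the $i$th unit vector, every $\beta$ with $\beta_i=1$ satisfies

$$\beta^\top\Sigma\beta=1+(\beta-\omega_i)^\top\Sigma(\beta-\omega_i).\tag{7}$$

Let $t(A)$ be the largest size of an independent set of $G$ inside $A$, with the convention $t(\emptyset)=1$.

The first lemma is related to Lovász's bound on the independence number [10] and to the conditional variance bounds in [9].

**Lemma 1.** For every $\beta\in\mathbb R^p$ and every independent set $I$ of $G$,

$$\beta^\top\Sigma\beta\ge\sum_{j\in I}\beta_j^2.\tag{8}$$

Moreover, $t(N_i)\le\kappa^{-2}$, and every $U\subseteq N_i$ with $|U|=h$ has $|E_U|\ge\kappa^2H/2$.

*Proof.* Given $X_{V\setminus I}$, the vector $X_I$ has covariance $(\Omega_{II})^{-1}$, which is the identity. Conditioning does not increase a Gaussian variance, so (8) follows. Taking $\beta=\omega_i$ and $I\subseteq N_i$ gives $1\ge\kappa^2|I|$.

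By Turán's theorem, a graph on $h$ vertices with average degree $\delta$ has an independent set of size at least $h/(1+\delta)$. Thus the average degree inside $U$ is at least $\kappa^2h-1\ge\kappa^2h/2$. Hence $|E_U|\ge\kappa^2h^2/4\ge\kappa^2H/2$. ∎

**Lemma 2.** If $Y\sim\mathrm{Bin}(N,x)$ with $N\le H$, then

$$P(|Y-\mathbb EY|\ge\gamma H)\le2e^{-H\psi(x)}.$$

*Proof.* Hoeffding's inequality gives $2e^{-2\gamma^2H}$, which suffices if $\log(1/x)\le2/\gamma$. Otherwise $x<\gamma$, so the event forces $Y\ge\gamma H$. Its probability is then at most

$$2^Hx^{\gamma H}\le x^{\gamma H/2}\le x^{\gamma^3H}=e^{-H\psi(x)}.\qquad∎$$

**Lemma 3.** With probability at least $1-4p^{-2}$, every $N_i$ belongs to $\mathcal A$, and $t(A)\le\mu$ for all $A\in\mathcal A$. For large $p$ we also have $h\le C\max\{\tau,d/\log p\}$.

*Proof.* For the first assertion, it suffices to show two facts about sets $U$ of size $h$:

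- If $U$ is independent in $G$, then $|\tilde E_U|<\theta H$.
- If $U\subseteq N_i$ for some $i$, then $|\tilde E_U|\ge\theta H$.

In Model C we have $H\ge h^2/4$, so $q<\kappa^2H/4=\theta H$. Both facts follow from Lemma 1, and $h\le C\tau$.

In Models A and B, the numbers of false and omitted edges inside $U$ are binomial, and

$$\mathbb E|\tilde E_U|=fH+\Delta|E_U|.$$

Consider the event that the false count is within less than $\gamma H$ of its mean for every $h$-set, and that the omitted count is too for every $h$-subset of a true neighborhood. By Lemma 2, (4) and $H\ge h^2/4$, this event fails with probability at most

$$2p^he^{-H\psi(f)}+2p\,d^he^{-H\psi(g)}\le4p^{-2}.$$

On this event, an independent $U$ has $|\tilde E_U|<(f+\gamma)H$. For $U\subseteq N_i$, Lemma 1 gives $\Delta|E_U|\ge4\gamma H$, so $|\tilde E_U|>(f+2\gamma)H$. This proves both facts.

It remains to bound $h$. In Model A, if $r\le1/4$, then $\gamma\ge\kappa^2/16$ and $J\le\log(1/r)$. If $r>1/4$, then $J\le\Delta^2/r\le4\Delta^2$. In both cases $\psi(r)\ge c_\kappa J=c_\kappa\log p/\tau$ for some $c_\kappa>0$. Thus $h\le C\tau$.

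In Model B, $\gamma\ge\kappa^2\eta/8$, so the first three entries in (4) are at most $C\tau$. The same holds for the fourth if $\log d\le\{\log p\,\log(1/g)\}^{1/2}$. Otherwise, since $\log(1/g)\ge\eta$, we have $d\ge\exp\sqrt{\eta\log p}\ge(\log p)^2$ for large $p$. The fourth entry is then at most $C\log p\le Cd/\log p$. ∎

**Lemma 4.** There is $c_\varepsilon>0$ with the following property. If $Z$ is an $n\times k$ standard Gaussian matrix, $2\le k\le c_\varepsilon n$ and $y\ge2$, then

$$P\{\lambda_{\min}(Z^\top Z/n)<y^{-\varepsilon}\}\le y^{-c_\varepsilon n}.$$

*Proof.* Put $x=y^{-\varepsilon}$ and $\nu=n-k+1$, and take $c_\varepsilon\le1/2$. Chen and Dongarra [5, proof of Lemma 4.1] show that

$$P\{\lambda_{\min}(Z^\top Z)\le nx\}\le(n\sqrt x)^\nu/\nu!.$$

Since $\nu\ge n/2$, this is at most $(2e\sqrt x)^\nu$. If $x\le(2e)^{-4}$, it is at most $x^{n/8}=y^{-\varepsilon n/8}$.

Otherwise $y<(2e)^{4/\varepsilon}$. Davidson and Szarek [6, Theorem II.13] give, for $u>0$,

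$$P\big\{\lambda_{\min}(Z^\top Z)^{1/2}\le\sqrt n-\sqrt k-u\sqrt n\big\}\le e^{-nu^2/2}.$$

Take $u=(1-2^{-\varepsilon/2})/2$ and $c_\varepsilon\le u^2$. The desired probability is then at most $e^{-nu^2/2}$. Since $y$ is bounded in terms of $\varepsilon$, this is at most $y^{-c_\varepsilon n}$ for small enough $c_\varepsilon$. ∎

**Proof of Theorem 1.** If $\tau\ge d/\log p$, Lemma 3 gives $\mu\le Cm$. Otherwise it gives $\varphi(\mu)\log p\le Cd$. We may therefore assume that $n$ is a sufficiently large multiple of $d+\varphi(\mu)\log p$.

*Uniform concentration.* A maximum independent subset $I$ of a nonempty set $A$ has the property that every vertex of $A$ is in $I$ or adjacent to it. Hence, if $t(A)=t$, then $A$ lies among at most $t(d+1)$ vertices determined by $I$. It follows that

$$\#\{A:|A|\le d,\ t(A)=t\}\le p^t\{et(d+1)/d\}^d\le p^t(2et)^d.\tag{9}$$

There are thus at most $p^{2t}(2t)^{3d}$ pairs $(i,A)$ with $t(A)=t$. For each pair, enlarge $A\cup\{i\}$ to $d+1$ coordinates, whiten them, and apply Lemma 4 with $y=2t$.

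We may assume $c_\varepsilon n\ge3d+5\varphi(\mu)\log p$. For $t\le\mu$ we have $\varphi(\mu)\log(2t)\ge t$, so the total failure probability is at most $\sum_{t\ge1}p^{-3t}\le2p^{-3}$. Outside this event,

$$\beta^\top S\beta\ge\{2t(A)\}^{-\varepsilon}\beta^\top\Sigma\beta\tag{10}$$

whenever $|A|\le d$, $t(A)\le\mu$, and $\beta$ is supported on $A\cup\{i\}$ for some $i$.

Also $n\omega_i^\top S\omega_i\sim\chi_n^2$. A Chernoff bound shows that, with probability at least $1-p^{-2}$,

$$R(i,N_i)\le\omega_i^\top S\omega_i\le2^\varepsilon\quad\text{for all }i.\tag{11}$$

From now on assume (10), (11) and the event of Lemma 3. Together they have probability at least $1-1/p$.

*Accurate coefficients.* Suppose $A\in\mathcal A$, $i\notin A$, $2t(A)\le\Lambda_*$ and $R(i,A)\le2^\varepsilon$. By (10), the vector $\beta=\beta^{i,A}$ satisfies

$$\beta^\top\Sigma\beta\le\Lambda_*^{2\varepsilon}=1+\kappa^2/16.$$

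Combining (7) with (8) for singletons gives

$$\max_j|\beta_j^{i,A}-\omega_{ij}|\le\kappa/4.\tag{12}$$

By Lemma 1 and (11), this applies to $A=N_i$.

*Pruning.* We show that Step 2 preserves the following property: for every $i$, we have $N_i\in\mathcal A_i$ and $2t(A)\le\Lambda$ for all $A\in\mathcal A_i$. It holds initially by Lemma 3.

Suppose it holds at the start of a round. By (7), (10) and (11),

$$\Lambda^{-\varepsilon}\le v_j\le\Lambda^\varepsilon\quad\text{for all }j.$$

For $A=N_i$, (12) gives $|\beta_j^{i,A}|\ge3\kappa/4$ for $j\in A$, while $R(i,A)\le\Lambda^\varepsilon$. Thus $N_i$ passes (5).

If a nonempty $A$ passes (5), apply (8) to a maximum independent subset of $A$, and then apply (10). This gives

$$t(A)\,\tfrac14\kappa^2\Lambda^{-3\varepsilon}R(i,A)\le(\beta^{i,A})^\top\Sigma\beta^{i,A}\le\Lambda^\varepsilon R(i,A).$$

Since $R(i,A)>0$, we obtain

$$2t(A)\le8\kappa^{-2}\Lambda^{4\varepsilon}=\Lambda_*^{1/4}\Lambda^{4\varepsilon}\le\sqrt\Lambda.$$

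This bound also holds for the empty set, so the property is preserved.

*Selection.* When Step 2 ends, $\Lambda\le\Lambda_*$. The selected set has residual variance at most $R(i,N_i)\le2^\varepsilon$, so (12) applies to $\hat\beta^i$. Hence $|\hat\beta_j^i\hat\beta_i^j|$ is at least $9\kappa^2/16$ on edges and at most $\kappa^2/16$ on non-edges. Therefore $\hat G=G$. ∎

## Appendix B. Proof of Theorem 2

We use Fano's inequality in the following form. If an index is uniform on $M$ values, and each corresponding law has divergence at most $D$ from a common reference law, then the index can be identified with probability at most $(D+\log2)/\log M$.

For a $k$-set $U$, let $\Omega_U=I+\mathbf1_U\mathbf1_U^\top$. Its graph is a clique on $U$, with all strengths equal to $1/2$. Also,

$$\mathrm{KL}\{N(0,\Omega_U^{-1})\,\|\,N(0,I)\}=\tfrac12\Big\{\log(k+1)-\frac k{k+1}\Big\}\le\tfrac12\log(k+1).\tag{13}$$

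### B.1. A clique hidden among false edges

Let $\tau_1=\tau$ in Models A and C, and let $\tau_1=\log p/\log(1/f)$ in Model B. Put

$$m_1=\min\{d,\tau_1\},\qquad k=1+\max\{1,\lfloor m_1/4\rfloor\}.$$

Choose $U$ uniformly among $k$-sets and use $\Omega_U$. For large $p$ we have $k\le\sqrt p$, so $\log\binom pk\ge\frac k2\log p$.

In Models A and B, take as reference the joint law under $\Omega=I$. The prior contributes divergence

$$D_0=\binom k2\mathrm{KL}\{\mathrm{Bern}(1-g)\,\|\,\mathrm{Bern}(f)\}\le\binom k2\frac{\log p}{\tau_1}.$$

This follows from (3) in Model A. In Model B, the Bernoulli divergence is at most $\log(1/f)$ because $g\le1-f$. In Model C take an empty prior, which is allowed since $\binom k2\le q$; then $D_0=0$.

If $k=2$, then $D_0\le\log p$, while $\log\binom p2\sim2\log p$. If $k\ge3$, then $D_0\le k\log p/8$. In either case $D_0+\log2\le0.55\log\binom pk$ for large $p$. By (13) and Fano's inequality, success probability $3/4$ requires

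$$\frac n2\log(k+1)\ge\frac15\log\binom pk\ge\frac k{10}\log p.$$

Since $k\ge m_1/4$, we get $n^*\ge\varphi(m_1)\log p/20$.

### B.2. A clique omitted entirely

This step is needed only in Model B. Put $m_2=\min\{d,\sqrt{\log p/\log(1/g)}\}$. If $m_2<4$, then $\varphi(m_2)\le4\varphi(m_1)$ and B.1 suffices. Otherwise let $k=\lfloor m_2/2\rfloor$. Then

$$2\le k\le\sqrt{\log p/\eta},\qquad g^{\binom k2}\ge p^{-1/8}.$$

Take $\lfloor p^{1/4}\rfloor$ disjoint zones, each with $z=\lfloor p^{3/4}\rfloor$ vertices. Independently in each zone, choose a uniform $k$-set $U$ and add $\mathbf1_U\mathbf1_U^\top$ to the identity precision matrix. With probability $1-o(1)$, at least one clique has all its edges omitted from the prior.

Reveal the first zone where this occurs, and condition on that information. Its clique is still uniform among the $k$-sets of the zone. Observations and prior pairs not contained in the zone are independent of those inside it. Inside the zone, the prior has no edges on $U$, and includes every other pair independently with probability $f$. Its divergence from independent $\mathrm{Bern}(f)$ pairs is

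$$\binom k2\log\frac1{1-f}\le k^2\log(1/\eta)=o(k\log p).$$

Since $\log\binom zk\ge\frac k2\log p$, Fano's inequality and (13) give

$$n^*\ge\varphi(k)\log p/2\ge\varphi(m_2)\log p/8$$

for large $p$. Finally, $m\le m_1+m_2$ and $\varphi$ is subadditive. Together with B.1, this proves $n^*\ge c\,\varphi(m)\log p$ in all three models.

### B.3. The additive degree term

For $d<35$, the term $d$ is absorbed by the preceding bound. Suppose $d\ge35$, and put $u=\lfloor(d+1)/2\rfloor\ge18$. We show that $n\le u$ observations do not suffice.

Form $\lfloor p/(2u)\rfloor$ independent blocks, each consisting of vectors $Y,Z\in\mathbb R^u$ with

$$Z\sim N(0,w^2I),\qquad Y=BZ+\xi,\qquad \xi\sim N(0,K^{-1}),$$

where $\xi$ is independent of $Z$. The remaining variables are independent standard normal. The precision matrix of a block is

$$\begin{pmatrix}K&-KB\\-B^\top K&B^\top KB+w^{-2}I\end{pmatrix}.$$

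Let $K_0=(I+\mathbf1\mathbf1^\top)/2$, and obtain $K_{ij}$ by setting its entries $(i,j)$ and $(j,i)$ to zero. The matrix $K_{ij}-\mathbf1\mathbf1^\top/2$ is positive semidefinite, with kernel spanned by the indicator of $\{i,j\}$. This indicator is not orthogonal to $\mathbf1$, so $K_{ij}$ is positive definite.

For each of these choices of $K$, all edges within $Y$ have strength $1/2$. At $B=\mathbf1\mathbf1^\top$ and in the limit $w\to\infty$, the strengths within $Z$ equal one. Those between $Y$ and $Z$ are

$$\frac{(K\mathbf1)_a}{\sqrt{\mathbf1^\top K\mathbf1}}\ge\frac{u/2}{\sqrt{u(u+1)/2}}>\frac12.$$

By continuity, Assumption 2 holds for large $w$ and all $B$ in a small cube around $\mathbf1\mathbf1^\top$. Draw $B$ uniformly from this cube, independently for each block.

Let $G_0$ be the union of the complete graphs on the blocks. Choose uniformly a pair $ij$ within the $Y$ part of some block. Use $K_{ij}$ in that block and $K_0$ elsewhere. The true graph is $G_0-ij$, and its degree is at most $2u-1\le d$. For large $p$, the number of choices is

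$$M=\lfloor p/(2u)\rfloor\binom u2\ge\frac{p(u-1)}8\ge2(p+1).$$

After division by $w$, the data of a block are $(Z_0,\ BZ_0+\Xi/w)$. Here $Z_0$ is a $u\times n$ standard Gaussian matrix and $\Xi$ is the noise matrix. Since $n\le u$, the map $B\mapsto BZ_0$ is almost surely onto $\mathbb R^{u\times n}$. Thus $BZ_0$ has a density given $Z_0$.

Continuity of translation in $L^1$ and dominated convergence now show that the rescaled data converge in total variation to $(Z_0,BZ_0)$ as $w\to\infty$. This limit does not depend on $K$. There are finitely many blocks and choices of $ij$. Hence, up to an arbitrarily small error, an estimator does no better than a randomized estimator that uses only $\tilde G$.

In Model C take $\tilde G=G_0$; the average success probability of such an estimator is at most $1/M$. In Models A and B, the likelihood ratio of the prior under $G_0-ij$ to that under $G_0$ is at most

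$$\max\{(1-f)/g,\ f/(1-g)\}\le p+1.$$

The events that the estimator returns $G_0-ij$ are disjoint for different pairs. Its average success probability is therefore at most $(p+1)/M\le1/2$. Thus $n^*>u\ge d/2$, which completes the proof. ∎

## Appendix C. Proof of Theorem 3

Put $k=d+1$. We may assume $n\le d^2\log p\le p\log p$. We may also assume $n\ge k$. Otherwise a $k$-clique has unbounded likelihood, and the empty graph is not selected when it is true.

*Both penalties are large.* Let $\Omega=I$. Adding $ij$ to the empty graph reduces $-2l_n$ by

$$D_{ij}=-n\log(1-\hat\rho_{ij}^2),\qquad \hat\rho_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}.$$

By spherical symmetry the $D_{ij}$ are pairwise independent, and $1-\hat\rho_{ij}^2\sim\mathrm{Beta}((n-1)/2,1/2)$. Bounding the factor $(1-y)^{-1/2}$ in this density below by one gives, for $x>0$,

$$P(D_{ij}>x)\ge e^{-x/2}\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n+1)/2)}\ge\frac{e^{-x/2}}{2\sqrt n}.$$

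Take $x=\frac12\log p$. Each pair lies in $\tilde E$ with probability at least $1/(p+1)$, and outside it with probability at least $1/2$. In each of these two classes, the expected number of pairs with $D_{ij}>x$ is therefore at least

$$\binom p2\frac{p^{-1/4}}{2(p+1)\sqrt{p\log p}}\longrightarrow\infty.$$

By Chebyshev's inequality, both classes contain such a pair with probability tending to one. Selecting the empty graph with probability $3/4$ thus requires

$$\min\{\lambda_0,\lambda_1\}\ge\tfrac12\log p.\tag{14}$$

*A clique gains little likelihood.* Now let $\Omega=I+\mathbf1_U\mathbf1_U^\top$ with $|U|=k$. In comparing its graph with the empty graph, the coordinates outside $U$ cancel. On $U$, insert the likelihood at the true parameter, and bound the empty model's likelihood below by its value at the identity. This gives

$$2\{l_n(E)-l_n(\emptyset)\}\le L+n\log(k+1),\qquad L=n(\operatorname{tr}W-\log\det W-k)\ge0,$$

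where $nW$ is a standard $k$-dimensional Wishart matrix with $n$ degrees of freedom.

Bartlett's decomposition and the inequality $\mathbb E\log\chi_\nu^2\ge\log\nu-2/\nu$ yield

$$\mathbb EL\le n\sum_{j=0}^{k-1}\left\{\log\frac n{n-j}+\frac2{n-j}\right\}\le6k^2.$$

Indeed, if $n\ge2k$, the $j$th summand is at most $(2j+4)/n$. If $k\le n<2k$, the sum is at most $\log(k^k/k!)+2k\le3k$.

By Markov's inequality, $L\le12k^2$ with probability at least $1/2$. This event intersects the event that the true graph minimizes (6). On the intersection, (14) gives

$$\tfrac12\binom k2\log p\le12k^2+n\log(k+1).$$

For large $p$, it follows that $n\ge k^2\log p/\{16\log(k+1)\}$, which proves the theorem. ∎
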